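# A coding approach to repeated integers in the Minimum Common Integer Partition Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Minimum Common Integer Partition Problem ($k$-MCIP) asks for a smallest multiset that refines each of $k$ given multisets of positive integers. The published approximation ratios are linear in $k$, and the best of them use repeated integers to lower the leading constant. In this article, we ask how much repetition is really worth. If the input contains $d$ distinct integers, we find in polynomial time a common partition of size $k^{o(1)}(\Phi+d)$, where $\Phi$ is an explicit lower bound on the optimum. This size is optimal in the worst case up to the factor $k^{o(1)}$, which cannot be made constant. On instances whose integers occur $\rho$ times on average, the approximation ratio is therefore $k^{o(1)}(1+k/\rho)$. We also show that when any instance is repeated many times, the optimum per copy tends to a limit between $\Phi$ and $2\Phi$, and that both constants are best possible.

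*Keywords:* Minimum Common Integer Partition; Approximation algorithm; Batch code; Direct sum

## 1. Introduction

The *$k$-Minimum Common Integer Partition Problem* ($k$-MCIP) was proposed by Chen et al. [2] in connection with ortholog assignment and DNA fingerprint assembly. An instance $S=(X_1,\ldots,X_k)$ consists of $k\ge 2$ multisets of positive integers with equal sums. A multiset $T$ of positive integers is a *common integer partition* of $S$ if, for each $i$, it can be divided into blocks whose sums are the elements of $X_i$. The least size of such a $T$ is denoted by $opt(S)$. We write $m=\sum_i|X_i|$, and $d$ for the number of distinct integers in $S$. The instance $R\cdot S$ is obtained by repeating every element $R$ times within its multiset.

For example, $X_1=\{1,5,6\}$ and $X_2=\{2,10\}$ have the minimum common partition $\{1,1,4,6\}$. After doubling both multisets one might expect to need eight parts, but the seven parts $\{1,1,2,4,5,5,6\}$ suffice.

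Chen et al. [2] proved that $k$-MCIP is APX-hard and gave a ratio of about $k-\frac13$. Woodruff [14] obtained the asymptotic ratio $0.6139k$ by exploiting integers shared by different multisets. Zhao, Zhang and Jiang [15] represented the instance as a layered network with $m$ arcs and merged arcs of equal capacity in adjacent layers. Their ratio of $0.5625k$ is, to our knowledge, the best published one for large $k$. Lin and Tong [10] later obtained $\frac65$ for $k=2$ and the absolute ratio $0.6k$ for even $k$. The problem is also an integer version of finding a coupling of minimum support. Approximation schemes are known when support size is replaced by a Rényi entropy of positive rational order [13].

Flow decomposition always gives at most $m$ parts, and the analysis in [15] counts one part saved for each merge. Equal integers *within* a layer cannot be merged and earn nothing. This raises the question of how much repetition can save. Can the number $m$ of arcs be replaced by the number $d$ of distinct capacities? In particular, how many parts per copy does $R\cdot S$ need?

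In this paper, we answer both questions in terms of an easily computed lower bound $\Phi\le opt(S)$, which is the support-size case of the profile bound of Compton et al. [4]. We give a deterministic polynomial-time algorithm that outputs at most
$$2^{O((\log k)^{3/4})}\,(\Phi+d)$$
parts (Theorem 9). With $\rho=m/d$, its approximation ratio is $k^{o(1)}(1+k/\rho)$, wherever the repetitions lie. The ratio is thus sublinear once $\rho\ge k^{\varepsilon}$ for a fixed $\varepsilon>0$, and it is $k^{o(1)}$ once $\rho\ge k$. For instances with little repetition it does not improve on [15].

We then show that $opt(R\cdot S)/R$ converges to a number between $\Phi$ and $2\Phi$, and that $k$ copies already bring it within a factor $k^{o(1)}$ of the limit (Theorem 12). One family of instances shows that these bounds are essentially tight (Theorem 13). For that family, $k$ copies need only $k^{o(1)}$ times as many parts as one copy, a phenomenon resembling Uhlig's mass production of Boolean functions [12].

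The idea is to use as parts the symbols of a linear code that encodes the distinct integers. If each integer is the sum of many disjoint sets of symbols, the same parts can be regrouped to serve every layer. Over finite fields, codes with many disjoint recovery sets are known as batch codes and PIR codes [5,7]. We need exact identities over the integers, and we construct a suitable code from scratch.

All logarithms are to base 2, and $[s]=\{1,\ldots,s\}$. Implied constants are absolute, and $o(1)$ denotes a function of $k$ alone that tends to zero.

## 2. Preliminaries

Following [15], we call $X_i$ the $i$th *layer*. An *element* is one occurrence of an integer. For a multiset $Y$, let $\|Y\|$ be its sum and let $G_Y(s)$ be the sum of its elements that are at most $s$. Write $\sigma=\|X_i\|$. An element $x$ has *scale* $e$ if $2^e\le x<2^{e+1}$. Let $n_e$ be the largest number of elements of scale $e$ in one layer.

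**Definition 1.** The *profile* of $S$ is $G(s)=\max_i G_{X_i}(s)$, and
$$\Phi=\Phi(S)=\sum_{s\ge1}\frac{G(s)-G(s-1)}{s}=\sum_{s\ge1}\frac{G(s)}{s(s+1)}.\tag{1}$$

The two sums agree by summation by parts. Clearly $\Phi(R\cdot S)=R\,\Phi(S)$. The bound $\Phi\le opt$ below is proved by the argument of [4].

**Lemma 2.** $m/k\le\max_i|X_i|\le\Phi\le opt(S)$, *and* $\sum_e n_e\le4\Phi$.

**Proof.** Since $\sum_{s\ge x}1/(s(s+1))=1/x$, every multiset $Y$ satisfies $|Y|=\sum_s G_Y(s)/(s(s+1))$. Hence $|X_i|\le\Phi$. In a common partition $T$, the elements of $X_i$ that are at most $s$ consist of parts that are at most $s$. Thus $G_T\ge G$ and $|T|\ge\Phi$.

Finally, $G(2^{e+1})\ge2^en_e$. So the terms with $2^{e+1}\le s<2^{e+2}$ contribute at least $n_e/4$ to the last sum in (1). □

In the example of Section 1, $\Phi=1+\frac12+\frac45+1=3.3$. The doubled instance therefore needs at least $6.6$ parts, and seven is optimal.

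We say that a multiset $P$ *supplies* $Y$ if the elements of $Y$ are the sums of pairwise disjoint submultisets of $P$. Some members of $P$ may remain unused. The next lemma is a form of the usual flow decomposition bound.

**Lemma 3.** *Let $X_i'$ be obtained from $X_i$ by setting aside $q_i\ge1$ elements. Let $P$ be a multiset of positive integers with $\|P\|\le\sigma$ that supplies every $X_i'$. Given the supplying submultisets, we can find in polynomial time a common partition of size at most $|P|+1+\sum_i(q_i-1)$.*

**Proof.** Add one integer to $P$, if necessary, to make its sum $\sigma$, and regard its members as segments. For each $i$, lay the members not used for $X_i'$ end to end. Their total length is the sum of the $q_i$ elements set aside, so $q_i-1$ marks divide this length into those elements. Now cut the members of $P$ at the marks of all layers. □

## 3. The algorithm

We will write each element as a small *tail* plus a *head* with few nonzero binary digits. The tails are supplied by a code. The heads are supplied by powers of two, as in earlier work on flows and couplings [9,11].

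**Definition 4.** A *$\lambda$-code for $D$ symbols* consists of positive integers $w,\pi$ and linear forms $\varphi_1,\ldots,\varphi_N$ in $y_1,\ldots,y_D$ with integer coefficients, such that:

(a) $N\le\lambda D$, $w\le\lambda$, $\pi\le2^\lambda$, and the absolute values of the coefficients of each form sum to at most $2^\lambda$;

(b) each $u\in[D]$ has $D$ pairwise disjoint *recovery sets*, that is, sets $I\subseteq[N]$ with $|I|=w$ and $\sum_{v\in I}\varphi_v=\pi y_u$.

Lemma 5 below provides an integer $\lambda=2^{O((\log k)^{3/4})}$ for which such codes exist for all $D\le k^2$. Fix this $\lambda$ and put
$$b=\lambda+\lceil\log(8k^2\lambda^2)\rceil,\qquad \nu=\min\{k,\max_i|X_i|\}.$$
Let $\tau$ be the largest power of two not exceeding $\max\{1,\sigma/(2\nu)\}$. For each scale $e$, let
$$W_e=\{0,\ldots,b-1\}\cup\{\max(0,e-b),\ldots,e\}.$$

To keep the codes of size polynomial in $k$, we divide the input into balanced groups. For this we use the Steinitz lemma in the form of Grinberg and Sevast'yanov [6]: *vectors in $\mathbb R^k$ with sum zero and $\ell_\infty$-norm at most $\Delta$ can be ordered so that every partial sum has $\ell_\infty$-norm at most $k\Delta$.* Their proof finds the order by computing vertices of explicit polytopes, which takes polynomial time for rational vectors.

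**Algorithm RCIP**$(X_1,\ldots,X_k)$

1. Set aside the $\lceil|X_i|/k\rceil$ largest elements of each $X_i$. Call the rest $X_i'$.

2. Divide the occurrences of each integer in $X_1',\ldots,X_k'$ into as few *bundles* of at most $k$ elements as possible. The *load vector* of a bundle lists its number of elements in each layer. For each scale, subtract from the load vectors of its bundles their mean, and order the bundles by the Steinitz lemma. Cut this order into *groups* of $k^2$ consecutive bundles, the last possibly smaller. For a group $g$, let $D_g$ be its number of bundles and $r_g$ its largest number of elements from one layer.

3. For each group $g$ of scale $e\ge b$, take a $\lambda$-code for $D_g$ symbols. If the $u$th bundle consists of copies of $x_u$, set
$$y_u=\left\lfloor\frac{x_u\bmod 2^{e-b}}{\pi}\right\rfloor,\qquad M=2^{e-b+\lambda}.$$
For each $v\in[N]$, put $\lceil wr_g/D_g\rceil$ copies of $M+\varphi_v(y)$ into a multiset $Q$. Each element of the $u$th bundle has *tail* $wM+\pi y_u$. Elements of scale less than $b$ have tail $0$. The *head* of an element is its value minus its tail.

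4. Form a list containing, for each $e$ and each $j\in W_e$ with $2^j<\tau$, $n_e$ copies of $2^j$. Sort it in nondecreasing order and continue it with copies of $\tau$. Let $\mu$ be the largest sum of the heads of one $X_i'$. Let $H$ be the shortest initial segment of the list with sum at least $\mu$.

5. Apply Lemma 3 to the multiset union $P=Q\cup H$, and output the resulting partition $T$.

## 4. Analysis of the algorithm RCIP

We begin with the code. Over a finite field, one stores the values of a low-degree polynomial and recovers a value by interpolating along a line [1,7]. Over the integers, a line in a typical direction leaves the stored box too soon. We therefore interpolate on subspaces spanned by several short vectors, at points chosen so that different subspaces use different symbols.

**Lemma 5.** *There is a constant $C$ such that, for every $D\ge1$, we can construct in time polynomial in $D$ a code for $D$ symbols that is a $\lambda$-code for all $\lambda\ge2^{C(\log 2D)^{3/4}}$.*

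**Proof.** Let $n$ be the least positive integer with $2^{n^4}\ge D$. Then $n^3=O((\log2D)^{3/4})$ and $2^{n^4}\le2^{4n^3}D$. Put
$$B=2^n,\qquad a=B^n,\qquad t=n^2,\qquad J=(2^n+t)a,\qquad L=nBJ.$$

*Encoding.* The grid $\{0,\ldots,a-1\}^t$ has $a^t=2^{n^4}$ points. Identify the indices $u\in[D]$ with distinct grid points. Let $f$ be the polynomial in $t$ variables, of degree less than $a$ in each, that equals $y_u$ at each such point $u$ and vanishes on the rest of the grid.

For $v\in\{0,\ldots,L-1\}^t$, the value $f(v)$ is a linear form in $y$. Each coefficient is a product of $t$ values of univariate Lagrange polynomials, so its absolute value is at most $L^{at}$. It is an integer, because a polynomial of degree less than $a$ that is integral at $a$ consecutive integers is integral on $\mathbb Z$.

*Interpolation points.* Call $\xi\in[J]^n$ *free* if $\langle z,\xi\rangle\ne0$ for all nonzero $z\in\mathbb Z^n$ with $\|z\|_\infty<B$. There are fewer than $(2B)^n=2^na$ such vectors $z$. Let $V$ be the space of rational polynomials in $n$ variables of total degree less than $ta$, and let
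$$w=\dim V\le(ta)^n=2^{O(n^3)}.$$

No nonzero $F\in V$ vanishes at all free points. Otherwise $F(\xi)\prod_z\langle z,\xi\rangle$ would be a nonzero polynomial of degree less than $J$ vanishing on $[J]^n$. Hence there are free points $\xi_1,\ldots,\xi_w$ whose evaluation maps form a basis of the dual space of $V$. Cramer's rule gives integers $\pi>0$ and $c_1,\ldots,c_w$ with
$$\pi F(0)=\sum_{j=1}^wc_jF(\xi_j)\qquad\text{for all }F\in V.\tag{2}$$
Up to sign, these integers are $w\times w$ determinants with entries of absolute value at most $J^{ta}$. They therefore have $2^{O(n^3)}$ bits.

*The forms.* Define $\varphi_{j,v}=c_jf(v)$ for $j\in[w]$ and $v\in\{0,\ldots,L-1\}^t$. Since $L=2^{O(n)}a$, the number of forms is
$$wL^t\le2^{O(n^3)}a^t\le2^{O(n^3)}D.$$
The sum of the absolute values of the coefficients of a form has $2^{O(n^3)}$ bits. This proves (a) for a large enough $C$.

*Recovery sets.* Fix $u$. For each $t\times n$ matrix $Z$ with entries in $\{0,\ldots,B-1\}$, let
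$$I_Z=\{(j,\,u+Z\xi_j):j\in[w]\}.$$
The coordinates of $u+Z\xi_j$ lie between $0$ and $a-1+n(B-1)J<L$, so these are valid indices. For any integer vector $y$, the polynomial $F(\xi)=f(u+Z\xi)$ lies in $V$. By (2), the forms indexed by $I_Z$ sum to $\pi f(u)=\pi y_u$.

If $I_Z$ meets $I_{Z'}$, then $(Z-Z')\xi_j=0$ for some $j$. As $\xi_j$ is free, every row of $Z-Z'$ is zero. So the $B^{tn}=2^{n^4}\ge D$ sets $I_Z$ are pairwise disjoint, which proves (b).

The points $\xi_j$ can be selected from the $J^n=2^{O(n^3)}$ candidates by Gaussian elimination. All the objects above have size polynomial in $D$. □

Next we bound the total size of the groups.

**Lemma 6.** $\sum_g(D_g+r_g)\le5d+9\Phi$.

**Proof.** Let $p_e$ be the number of bundles of scale $e$, and let $p=\sum_ep_e=\sum_gD_g$. By Lemma 2, $p\le d+m/k\le d+\Phi$.

Fix a scale $e$ with $p_e>0$. If $p_e\le k^2$, there is a single group, and $r_g\le n_e$. Suppose that $p_e>k^2$. The centered load vectors have norm at most $k$. Their sum over a group is the difference of two partial sums, so it has norm at most $2k^2$. Hence
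$$r_g\le D_g\,n_e/p_e+2k^2.$$
There are at most $2p_e/k^2$ groups of this scale. In both cases, then, the numbers $r_g$ of scale $e$ sum to at most $n_e+4p_e$.

Summing over $e$ and using Lemma 2 gives $\sum_g(D_g+r_g)\le5p+4\Phi\le 5d+9\Phi$. □

**Lemma 7.** *The members of $Q$ are positive integers, and $Q$ supplies the tails of each $X_i'$. Moreover, $|Q|\le\lambda^2(5d+9\Phi)$ and $\|Q\|\le\sigma/(2k)$.*

**Proof.** Consider a group $g$ of scale $e\ge b$, and put $\ell=\lceil wr_g/D_g\rceil$. Since $0\le y_u<2^{e-b}$, we have $|\varphi_v(y)|<M$. So the members contributed by $g$ lie strictly between $0$ and $2M$.

Fix a layer and serve its elements in $g$ one at a time. Call an index $v$ *exhausted* when all its $\ell$ copies have been used. Before an element is served, fewer than $wr_g\le\ell D_g$ members have been used, so fewer than $D_g$ indices are exhausted. If the element lies in bundle $u$, one of the $D_g$ disjoint recovery sets of $u$ contains no exhausted index. Take one copy for each index in that set. Their sum is $wM+\pi y_u$, which is the required tail.

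The group contributes $N\ell\le\lambda^2(D_g+r_g)$ members, so Lemma 6 gives the bound on $|Q|$.

Let $\sigma_g$ be the sum of the elements of $g$. Each of $D_g$ and $r_g$ is at most the number of these elements, so $(D_g+r_g)2^e\le2\sigma_g$. The members contributed by $g$ thus sum to at most
$$2M\lambda^2(D_g+r_g)\le4\lambda^22^{\lambda-b}\sigma_g\le\frac{\sigma_g}{2k^2}.$$
Since $\sum_g\sigma_g\le k\sigma$, the bound on $\|Q\|$ follows. □

**Lemma 8.** *All heads are nonnegative, and $H$ supplies the heads of each $X_i'$. Moreover, $|H|\le(8b+8)\Phi$ and $\|H\|\le\sigma-\sigma/(2k)$.*

**Proof.** The head of an element $x$ of scale $e\ge b$ equals
$$\Big(2^{e-b}\lfloor x/2^{e-b}\rfloor-wM\Big)+\Big((x\bmod2^{e-b})\bmod\pi\Big).$$
As $wM\le2^e$, the first term is a nonnegative multiple of $2^{e-b}$, and it is less than $2^{e+1}$. The second term is less than both $2^{e-b}$ and $2^b$. So the nonzero binary digits of the head lie in positions belonging to $W_e$. This also holds when $e<b$.

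Step 1 removes at least a fraction $\max\{1/k,1/|X_i|\}\ge1/\nu$ of the sum of each layer. Hence $\mu\le\sigma-\sigma/\nu$, and
$$\|H\|\le\mu+\tau-1\le\sigma-\frac{\sigma}{2\nu}\le\sigma-\frac{\sigma}{2k}.$$
By Lemma 2, $H$ has at most $(2b+1)\sum_en_e\le(8b+4)\Phi$ members smaller than $\tau$. It has at most $\sigma/\tau\le4\nu\le4\Phi$ copies of $\tau$. This proves the two bounds.

Fix $i$. Expand the heads of $X_i'$ in binary, and split every power larger than $\tau$ into copies of $\tau$. Call the resulting multiset $Y$. It suffices to show that $H$ supplies $Y$. We have $\|Y\|\le\mu$, and $Y$ is a submultiset of the list in step 4.

For each $j$, either $H$ contains every term of the list that is at most $2^j$, or all members of $H$ are at most $2^j$. In both cases
$$G_H(2^j)\ge G_Y(2^j).\tag{3}$$

Serve the members of $Y$ in nondecreasing order. When $2^j$ is to be served, (3) shows that the unused members of $H$ not exceeding $2^j$ sum to at least $2^j$. Add them in nonincreasing order. Both $2^j$ and the current sum are multiples of the next term, so the sum reaches $2^j$ exactly. □

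We can now prove the main result.

**Theorem 9.** *For every instance of $k$-MCIP, the algorithm* **RCIP** *outputs a common integer partition of size at most $2^{O((\log k)^{3/4})}(\Phi+d)$. It is deterministic and runs in polynomial time, even when $k$ is part of the input.*

**Proof.** By Lemmas 7 and 8, $P=Q\cup H$ has sum at most $\sigma$ and supplies every $X_i'$. The proofs of these lemmas find the supplying submultisets greedily. Lemma 3 applies with $\sum_i(q_i-1)\le m/k\le\Phi$, so
$$|T|\le\lambda^2(5d+9\Phi)+(8b+9)\Phi+1.$$
Both $\lambda$ and $b$ are $2^{O((\log k)^{3/4})}$. Each code is built in time polynomial in $k$, and $\Phi,d\le m$. Hence the running time is polynomial. □

**Corollary 10.** *On instances with average multiplicity $\rho=m/d$, the algorithm* **RCIP** *has approximation ratio $k^{o(1)}(1+k/\rho)$.*

**Proof.** By Lemma 2, $d=m/\rho\le k\Phi/\rho$ and $\Phi\le opt$. □

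## 5. Repeating an instance many times

When the number of copies is unlimited, the factor $k^{o(1)}$ can be replaced by 2. We need a weak form of the perfect packing theorem of Coffman et al. [3], and we include a short proof.

**Lemma 11.** *For all integers $x\ge s\ge1$, the union of some positive number of copies of $[s]$ can be divided into blocks of sum $x$.*

**Proof.** We use induction on $s$. First let $x\le2s$. Take two copies of $[s]$. For $x-s\le j\le s$, pair $j$ from the first copy with $x-j$ from the second, omitting zeros. What remains is either nothing or two copies of $[x-s-1]$. Since $x-s-1<s$, a suitable number of repetitions of this remainder can be divided by induction.

If $x>2s$, write $x=\alpha s+x'$ with $\alpha\ge1$ and $s\le x'<2s$. By the first case, for a suitable $A\ge1$, whole copies of $[s]$ yield exactly $A$ blocks of sum $x'$ and $\alpha A$ blocks of sum $s$. These combine into $A$ blocks of sum $x$. □

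**Theorem 12.** *For every instance $S$ and every $R\ge1$,*
$$\Phi(S)\le\frac{opt(R\cdot S)}{R}\le k^{o(1)}\Big(1+\frac kR\Big)\Phi(S).$$
*Moreover, $\lim_{R\to\infty}opt(R\cdot S)/R$ exists and lies between $\Phi(S)$ and $2\Phi(S)$.*

**Proof.** The instance $R\cdot S$ has $d\le m\le k\Phi(S)$ distinct integers. So the displayed inequalities follow from Lemma 2 and Theorem 9.

The sequence $opt(R\cdot S)$ is subadditive, so the limit exists and equals $\inf_R opt(R\cdot S)/R$. It remains to find one $R$ with $opt(R\cdot S)\le2R\,\Phi(S)$.

Let $\delta(s)=G(s)-G(s-1)$, and let $\gamma_i(s,x)$ be the length of the intersection of the intervals
$$\big(G(s-1),\,G(s)\big]\quad\text{and}\quad\big(G_{X_i}(x-1),\,G_{X_i}(x)\big].$$
Then $\sum_x\gamma_i(s,x)=\delta(s)$, and $\sum_s\gamma_i(s,x)$ is the sum of the copies of $x$ in $X_i$. If $\gamma_i(s,x)>0$, then $G(s-1)<G_{X_i}(x)\le G(x)$, and so $s\le x$.

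Only finitely many $\gamma_i(s,x)$ are positive. Choose $R$ so that, for each of them, $2R\gamma_i(s,x)/(s(s+1))$ is an integer multiple of the number of copies given by Lemma 11 for $s$ and $x$. Let $T$ consist of $2R\delta(s)/(s(s+1))$ copies of $[s]$, for every $s$.

For layer $i$, allot to the integer $x$ copies of $[s]$ with total sum $R\gamma_i(s,x)$, and divide them into blocks of sum $x$. This uses all of $T$ and produces exactly the $i$th layer of $R\cdot S$. Finally,
$$|T|=\sum_s\frac{2R\,\delta(s)}{s+1}\le2R\,\Phi(S).\qquad\square$$

## 6. Tightness of the bounds

For $k\ge2$ and $h\ge1$, put $E=kh$ and $K=E!+1$. Distribute the $E$ pairs
$$\{K^{E+1}+K^j,\ K^{E+1}-K^j\},\qquad j\in[E],$$
among $k$ layers, with $h$ pairs in each. Call this instance $S_{k,h}$. It has $d=2kh$ distinct integers. By (1), $\Phi$ is at most $\sigma$ divided by the smallest element, so
$$2h\le\Phi(S_{k,h})\le\frac{2hK}{K-1}\le3h.\tag{4}$$

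**Theorem 13.** *Let $S=S_{k,h}$ and $R\ge1$.*

(a) $opt(R\cdot S)\ge kh$.

(b) $opt(R\cdot S)\ge4Rkh/(k+1)$.

(c) *If $h=1$, then* $opt(k\cdot S)=\Omega(k\log k/\log\log k)$ *as* $k\to\infty$.

**Proof.** Let $x_j=K^{E+1}+K^j$. There is no nontrivial integer relation $\sum_jc_jx_j=0$ with all $|c_j|\le E!$. Indeed, if $j$ is the least index with $c_j\neq0$, reduction modulo $K^{j+1}$ shows that $K$ divides $c_j$. Let $T$ be a minimum common partition of $R\cdot S$.

(a) For each $j$, take the incidence vector in $\{0,1\}^{|T|}$ of one block with sum $x_j$. If $|T|<E$, these vectors are linearly dependent. By Cramer's rule they satisfy a nontrivial integer relation with coefficients of absolute value at most $E!$. The $x_j$ then satisfy the same relation, a contradiction.

(b) We count as in Corollary 4 of [15]. No integer occurs in two layers, so each part forms a block by itself in at most one layer. There are $2Rkh$ blocks in all, and their sizes sum to $k|T|$. Hence $k|T|\ge4Rkh-|T|$.

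(c) We adapt the sampling argument of Katz and Trevisan [8]. Write $|T|=\beta k$, and number the layers so that layer $i$ contains $x_i$. This layer has $k$ disjoint blocks of sum $x_i$, and at least $k/2$ of them have size at most $2\beta$.

Keep each part independently with probability $\theta=(2/k)^{1/(2\beta)}$. Let $U$ be the set of parts kept, and let $I$ be the set of those $i$ for which $U$ contains a whole block of layer $i$ with sum $x_i$. Each $i$ lies in $I$ with probability at least $1-(1-2/k)^{k/2}>\frac12$.

The $2^{|I|}$ subset sums of $\{x_i:i\in I\}$ are distinct. Each is a combination of the parts in $U$ with coefficients in $\{0,\ldots,k\}$. Thus $|I|\le|U|\log(k+1)$. Taking expectations gives $k/2\le\theta\beta k\log(k+1)$, that is,
$$\log(k/2)\le2\beta\log\big(2\beta\log(k+1)\big).$$
Hence $\beta=\Omega(\log k/\log\log k)$. □

By (a) and Lemma 2, each instance $R\cdot S_{k,h}$ needs at least a third of its value of $\Phi+d$ in parts. By (a) and (4), its optimum per copy is at least $\frac{k}{3R}\Phi(S_{k,h})$. So Theorem 9 and the factor $1+k/R$ in Theorem 12 are tight up to $k^{o(1)}$. Combining (a) with Theorem 9 also gives
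$$opt(k\cdot S_{k,h})\le k^{o(1)}\,opt(S_{k,h}).$$

By (b) and (4), the limit in Theorem 12 can be as large as $(2-o(1))\Phi$. It equals $\Phi$ when all layers are identical. So neither constant in that theorem can be improved uniformly in $k$.

In (c) we have $\Phi+d\le5k$. Hence the factor $k^{o(1)}$ in Theorem 9 cannot be replaced by a constant.

## 7. Concluding remarks

We have shown that, up to a factor $k^{o(1)}$, the worst-case size of a minimum common partition is governed by the profile and the number of distinct integers. The best factor in Theorem 9 lies between $\Omega(\log k/\log\log k)$ and $2^{O((\log k)^{3/4})}$, and it would be interesting to know whether it is polylogarithmic. A smaller $\lambda$ in Lemma 5 would improve the upper bound with no other change to the algorithm.
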